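# Model Ownership Is Not a Property of the Concept

Claude

*Autonomous unpublished manuscript*

## Abstract

Canetti, Goldwasser and Zamir recently defined proofs of ownership for machine learning models. They concluded that whether a classifier can be protected is decided by the function it computes, and specifically by whether that function is self-correctable. We ask whether two classifiers that agree on every input can differ in this respect.

They can. Assuming one-way functions, we construct two classes of circuits that compute exactly the same functions. The first has a proof of ownership that changes a negligible fraction of the answers and withstands black-box thieves with error up to $1/2-\varepsilon$. For the second, a single thief with error $\varepsilon$ defeats every proof of ownership, even one that changes a small constant fraction of the answers. The second class is therefore neither ownable nor self-correctable.

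The assumption is necessary. The result follows from a general transformation that makes the ability to own a model depend on knowing a solution to a prescribed NP search problem.

## 1 Introduction

A developer trains a classifier and passes it through an optimizing compiler. The compiled model gives the same answer as the original on every input, so she discards the original. Later she wants to mark the model, so that she can recognize it if it is stolen. Could the compiler have destroyed her ability to do so?

We study this question in the framework of Canetti, Goldwasser and Zamir [CGZ26]. An *owner* turns a model $M$ into a similar model $M'$ and a witness $w$. A *thief* with oracle access to $M'$ builds a model $M''$ that approximates it. A *judge* receives $w$ and queries $M''$. The judge should accept every useful stolen model, and no model that was fixed before the public parameters were drawn.

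There is good reason to expect that the compiler is harmless. Neither the thief nor the judge is given the released code. The known obstacles to ownership in this setting, learnability and self-correctability, are properties of the function. Indeed, the first main conclusion of [CGZ26] is that ownability depends on the concept alone. That paper gives one marking algorithm, which never inspects the model, and argues that it works whenever any algorithm does.

We show that the code matters. For every small constant $\varepsilon$ we construct classes $\mathcal M^+$ and $\mathcal M^-$ with the following properties.

1. Each model in $\mathcal M^-$ is obtained from a model in $\mathcal M^+$ by *constant folding*: a subcircuit whose inputs are all constants is replaced by its value.
2. $\mathcal M^+$ can be protected against thieves with error $1/2-\varepsilon$. The changes are negligible in measure and hard to find, even for someone who is shown one of them.
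3. $\mathcal M^-$ cannot be protected against thieves with error $\varepsilon$, even by an owner who reads the code and changes an $\varepsilon/1024$ fraction of the answers.

The bound in (2) is essentially optimal, since a constant function has error at most $1/2$.

It follows that no property of functions characterizes ownability, and that no marking algorithm that treats the model as a black box is universal. This also answers a question of [CGZ26] about owners who accept a noticeable loss of accuracy: the dichotomy with self-correction does not hold for them.

Our only assumption is that one-way functions exist. Without them, no samplable class can be protected by a negligible change. Thus, *either no samplable class can be so protected, or ownership is not a property of the concept*.

### 1.1 Our techniques

We attach to a classifier $B$ an *annex*, a set of tables that occupies a small part of the input distribution. The annex provides a second way to compute $B(x)$, and the thief can use it to undo the owner's changes. It depends on a circuit $V$, the *lock*. A string accepted by $V$ is a *key*.

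An owner without a key cannot disturb this computation by any small change. An owner with a key can make it return other values at inputs of her choice, and the original values then become inaccessible. Models in $\mathcal M^+$ contain a key. Models in $\mathcal M^-$ contain only its image under a one-way function.

Authenticating the annex would not suffice. An owner who cannot forge entries can still destroy them, and a stolen model that fails on prescribed inputs is already evidence of theft. So the annex must be redundant enough to survive any small act of destruction. Yet when the owner uses her key, that redundancy must not let the thief recover the original answer. We achieve both by making the thief fetch many table entries without knowing which of them the owner could have targeted.

### 1.2 Connection to Previous Works

**The dichotomy of [CGZ26].** We use the framework of that paper, and its argument that a corrector yields a thief. Its converse direction obtains from a thief an algorithm that recomputes $M(x)$ without querying $x$. Such an algorithm is a corrector provided that no other changed point can be reached from $x$.

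Our judge queries some points that are themselves unchanged, but from which changed points can be reached. The definition of evasive difference in [CGZ26] allows this, and so does the requirement that a random changed point should not lead to another. Hence the equivalence in [CGZ26, Corollary 3.4] cannot hold for all proofs of ownership. Nothing here contradicts it for schemes in which no query of the judge leads to a changed point other than that query.

**Watermarking programs and models.** Barak et al. [BGI+01] and Cohen et al. [CHN+16] give impossibility results against thieves who see the marked code. Goldwasser et al. [GSVV25] remove backdoors using random self-reducibility. These obstacles come from the function or from the thief's access to the code. Ours comes from what the owner can compute.

Marking by planted answers is due, among others, to Adi et al. [ABC+18]. Our judge instead looks for answers that were withheld. That idea appears in the watermarks built from puncturable pseudorandom functions by Yang et al. [YYAS22].

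**Correction against efficient noise.** Codes for computationally bounded channels go back to Lipton [Lip94]. Local versions include [OPS07], where the decoder holds a secret, and [BGGZ18], where it may abort. Our corrector shares no secret with the encoder and must produce an answer, while the adversary knows every seed used by the encoder.

**Secure computation.** Section 4.2 combines known ideas:

- instance hiding [BF90];
- secure function evaluation used as a self-reduction, as in Bitansky and Vaikuntanathan [BV16];
- garbling with shared randomness [FKN94];
- deriving a stateless party's coins from a commitment to the other party's input [CGGM00].

A branch that only an NP witness can activate is familiar from [FLS90].

**Organization.** Section 2 gives the definitions and Section 3 states the results. Section 4 contains the construction and its analysis. Section 5 discusses limitations and open problems.

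## 2 Proofs of Ownership and Locks

The security parameter is $\lambda$, and all lengths and circuit sizes are polynomial in it. Our constructions run in probabilistic polynomial time. An *efficient* adversary is a polynomial-size circuit family. Thus one negligible bound holds for all adversaries of a given polynomial size, and we freely hardwire values into distinguishers. All statements are for sufficiently large $\lambda$.

A *class* $\mathcal M$ is a polynomial-time samplable distribution on circuits with one output bit. Inputs come from a samplable distribution $\mathcal D$, and
$$\operatorname{dist}(f,f')=\Pr_{x\sim\mathcal D}[f(x)\ne f'(x)].$$
Two classes are *functionally identical* if they induce the same distribution on functions.

### 2.1 Proofs of ownership

**Definition 2.1 ([CGZ26]).** A proof of ownership consists of a setup algorithm $p\leftarrow\mathcal G(1^\lambda)$, a marking algorithm $(M',w)\leftarrow\mathcal W(p,M)$, and a judge $\mathcal T^{(\cdot)}(p,w)$.

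- It is *sound* if for every polynomial-size circuit $M^*$ fixed before $p$, an efficient forger given $(p,M^*)$ finds $w$ that makes $\mathcal T^{M^*}(p,w)$ accept only with negligible probability. It is *statistically sound* if this holds for arbitrary functions $M^*$ and unbounded forgers.
- It is *$\delta$-quality preserving* if $\operatorname{dist}(M',M)\le\delta$ except with negligible probability.
- A thief $\mathcal R^{M'}(p)$ outputs a circuit $M''$, which may contain $M'$-gates. The thief *wins at distance $\alpha$* if $\operatorname{dist}(M'',M')\le\alpha$ and $\mathcal T^{M''}(p,w)$ rejects. The scheme is *$\alpha$-unremovable* if, for $M\leftarrow\mathcal M$, every efficient thief wins with negligible probability.

Soundness here covers models outside the class. This is the form used in the proof of [CGZ26, Theorem 3.1]. Taking $\mathcal W$ as the forger gives the following.

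**Fact 2.2.** Suppose the scheme is sound, the pair of polynomial-size circuits $(M,M^*)$ is drawn independently of $p$, and $(M',w)\leftarrow\mathcal W(p,M)$. Then $\mathcal T^{M^*}(p,w)$ accepts with negligible probability.

A point is *changed* if $M$ and $M'$ disagree on it. Our input spaces are disjoint unions of a constant number of Boolean cubes, which we call *parts*.

**Definition 2.3.** A scheme is *evasive* if, for every $M$ in the class, an efficient adversary given $p$, the code of $M$ and oracle access to $M'$ finds a changed point only with negligible probability.

It is *isolated* if the following holds for every part. For $M\leftarrow\mathcal M$, give an efficient adversary $p$, oracle access to $M$ and $M'$, and a uniformly random changed point of that part, if there is one. Then it finds a different changed point only with negligible probability.

Evasiveness implies the formula that defines evasive difference in [CGZ26], in which the adversary also receives a point fixed in advance. Isolation captures the accompanying explanation that this point may be a changed one. The point cannot be allowed to depend arbitrarily on $M'$, since a neighbor of a changed point gives that point away.

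### 2.2 Self-correctors and locks

**Definition 2.4 ([CGZ26], extending [BLR93]).** A *correctable canonicalization* with radius $\delta$ and distance $\beta$ is an efficient oracle algorithm $C$ with the following property. For every $M$ in the class there is a function $\bar M$ with $\operatorname{dist}(\bar M,M)\le\beta$ such that, for every $f$ with $\operatorname{dist}(f,M)\le\delta$ and every $x$, we have $C^f(x)=\bar M(x)$ except with negligible probability.

**Definition 2.5.** A *lock* is a circuit $V:\{0,1\}^m\to\{0,1\}$ with $V(0^m)=0$, where $m$ is a power of two. A *key* is a string $\tau$ with $V(\tau)=1$.

**Definition 2.6.** A class $\mathcal B$ on $\{0,1\}^d$ is *$(\alpha,n)$-unpredictable* if the following holds. Draw $B\leftarrow\mathcal B$ and uniform points $x_1,\dots,x_n$. Give an efficient algorithm these points and oracle access to $B$ on all other points. Except with negligible probability, its guesses for $B(x_1),\dots,B(x_n)$ contain at least $\alpha n$ errors.

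By Hoeffding's inequality, a pseudorandom function on $\{0,1\}^\lambda$ is $(\alpha,n)$-unpredictable for every constant $\alpha<1/2$ and every polynomial $n\ge\lambda$.

### 2.3 Cryptographic tools

One-way functions imply each of the following.

- **Pseudorandom functions and strong pseudorandom permutations** with $\lambda$-bit seeds, on domains of any polynomial bit length at least $\lambda$. The functions may have any polynomial output length [HILL99, GGM86, LR88].
- **Naor commitments** $\mathrm{Com}_\xi(a;r)$, with a parameter $\xi\in\{0,1\}^{3\lambda}$ [Nao91]. For every $\xi$ and $a$, the commitment with uniform $r$ is pseudorandom. All but a $2^{-\lambda}$ fraction of the $\xi$ are *binding*: no string is a commitment to two different values.
- **Garbled circuits** [Yao86, BHR12]. Garbling a circuit produces a garbled circuit and two labels for each input wire. The garbled circuit and the labels selected by an input can always be efficiently evaluated to the correct output. For every circuit and input, they are indistinguishable from a simulation that receives only the output and the size parameters.

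## 3 Result Statements: Concepts vs. Models

Call a class *ownable* if it has a proof of ownership that is sound, $\delta$-quality preserving for a negligible $\delta$, and $1/4$-unremovable.

We first show that an assumption is needed. The argument is the standard connection between inversion and learning [IL90, BFKL93].

**Theorem 3.1.** If some class is ownable, then one-way functions exist.

*Proof.* Let $M_r$ be the model sampled with coins $r\in\{0,1\}^\ell$, and let $q=8(\ell+\lambda)$. Consider the function that maps $r$, together with coins for sampling $x_1,\dots,x_q\sim\mathcal D$, to the list $(x_i,M_r(x_i))_{i\le q}$. Suppose it can be inverted with non-negligible probability. The thief samples the points $x_i$, labels them using $M'$, runs the inverter, and outputs the resulting model $M^*$.

Except with negligible probability the labels are those of $M$. We may therefore analyze the experiment in which they are taken from $M$. There $(M,M^*)$ is independent of $p$, so the judge rejects by Fact 2.2.

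The probability that some model of the class fits the sample but is more than $1/8$ away from $M$ is at most $2^\ell(7/8)^q\le2^{-\lambda}$. So the thief wins at distance $1/4$ with non-negligible probability, a contradiction. ∎

From now on, $\varepsilon\le1/8$ is a constant power of $1/2$. Our main result is the following.

**Theorem 3.2.** Assume one-way functions exist. There are an input distribution and functionally identical classes $\mathcal M^+$ and $\mathcal M^-$ such that:

(a) $\mathcal M^+$ has a proof of ownership that is statistically sound, $2^{-\lambda/2}$-quality preserving, evasive, isolated, and $(1/2-\varepsilon)$-unremovable.

(b) There is one efficient thief that wins at distance $\varepsilon$, with overwhelming probability, against every sound and $(\varepsilon/1024)$-quality preserving proof of ownership for $\mathcal M^-$.

If the word "isolated" is dropped, the input distribution can be taken to be uniform on a Boolean cube.

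**Arbitrary classifiers and locks.** Theorem 3.2 is a special case of a general transformation.

**Theorem 3.3 (Locking).** Assume one-way functions exist. Let $\mathcal B$ be a class on $\{0,1\}^d$, $d\ge\lambda$, whose members have $\ell$-bit descriptions, and fix the size parameters of a lock. There is an efficient transformation of $B\leftarrow\mathcal B$ and a lock $V$ into a model $M$ that extends $B$ to a larger domain. The new input distribution is uniform on $\{0,1\}^d$ with probability $1-\varepsilon/2$, and otherwise lies outside $\{0,1\}^d$. For locks sampled efficiently and independently of $B$:

(a) Suppose $\mathcal B$ is $(\alpha,n)$-unpredictable for some polynomial $n\ge96(\ell+\lambda)/\varepsilon^2$. Then an owner who is also given a key has a proof of ownership that is statistically sound, $2^{-\lambda/2}$-quality preserving, evasive, isolated, and $(\alpha-\varepsilon)$-unremovable. This holds even if the thief knows the key.

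(b) Suppose that efficient algorithms given $V$ find a key only with negligible probability. Then there is one efficient thief that wins at distance $\varepsilon$, with overwhelming probability, against every sound and $(\varepsilon/512)$-quality preserving proof of ownership.

The model $M$ is a fixed circuit in which $B$, $V$ and a random string $\kappa$ are hardwired as constants.

*Proof of Theorem 3.2.* Apply Theorem 3.3 with $\varepsilon/2$ in place of $\varepsilon$. Take $\mathcal B$ to be a pseudorandom function and $\alpha=1/2-\varepsilon/2$.

Let $h$ be one-way and let $m$ be the least power of two that is at least $\lambda$. Draw $\tau\in\{0,1\}^m$ uniformly subject to $\tau_1=1$, and put $y=h(\tau)$. The lock accepts $e$ if $e_1=1$ and $h(e)=y$. Keys for this lock are hard to find.

Let $M^-$ be the resulting model, in which $y$ is hardwired. Let $M^+$ be the same circuit, except that the wires carrying $y$ are fed by a subcircuit that computes $h$ on the hardwired string $\tau$. The two circuits compute the same function. The owner of $M^+$ can read off a key, so Theorem 3.3(a) applies to her. Theorem 3.3(b) applies to $M^-$. The uniform distribution is treated in Section 4.6. ∎

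**Corollary 3.4.** The functions computed by $\mathcal M^-$ have no correctable canonicalization with radius $2^{-\lambda/2}$ and distance $1/2-2\varepsilon$. Thus $\mathcal M^-$ is neither ownable nor self-correctable.

Moreover, suppose a marking algorithm only queries $M$ and outputs a circuit with $M$-gates. Then no sound and $(\varepsilon/1024)$-quality preserving scheme that uses it is $\varepsilon$-unremovable for the ownable class $\mathcal M^+$.

*Proof.* Suppose $C$ is such a canonicalization. Amplify it by majority vote and fix its coins at random. By a union bound over inputs, running it on a marked model from Theorem 3.2(a) computes $\bar M$ everywhere, with overwhelming probability. This function is independent of $p$, so the judge rejects it. It is also within $1/2-\varepsilon$ of $M'$, contradicting unremovability.

For the second claim, such a scheme behaves identically on $M^+$ and $M^-$, so Theorem 3.2(b) applies. ∎

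Theorems 3.1 and 3.2 together answer our question.

**Corollary 3.5.** The following are equivalent:

1. One-way functions exist.
2. Some class is ownable.
3. There are two functionally identical classes of which exactly one is ownable.

## 4 The Locked Model

This section proves Theorem 3.3.

### 4.1 High-Level Overview

The annex has two components. The first is a pseudorandom table $g$ of one-bit *cells*. The second lets anyone evaluate a circuit $\Gamma$, the *gatekeeper*. An efficient owner cannot interfere with this evaluation by a small change, and the thief learns nothing from it except the outputs.

To obtain $B(x)$, one asks the gatekeeper for a list of $N$ addresses, reads those cells, and reports their values. One eighth of the addresses are *near*: they lie in a tiny set associated with $x$. The others are *far*: they look uniform even to the owner. The gatekeeper tolerates $N/4$ wrong values.

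**Without a key.** The owner may destroy all the near cells, but she can hit only a few of the far ones. The gatekeeper still answers correctly.

**With a key.** The owner writes her key into the cells associated with $x$, as a pattern of flipped bits. The gatekeeper decodes the key and negates its answer. The thief cannot tell near cells from far ones. To erase the key he must therefore misreport more than $3N/8$ cells, and then the gatekeeper refuses to answer.

### 4.2 Protecting the Gatekeeper

Let $\Gamma$ be any circuit. Choose a commitment parameter $\xi$ and a pseudorandom function $F_1$. We omit $\xi$ from the notation $\mathrm{Com}$.

Let $\sigma=(c_1,c_2)$ be a pair of strings, each as long as a commitment to an input of $\Gamma$. The value $F_1(\sigma)$ supplies a pad $P_\sigma$ and coins for garbling the circuit $(a,b)\mapsto\Gamma(a\oplus b)$. Let $E_\sigma(a)$ consist of the garbled circuit and the labels of $a$, and let $E'_\sigma(b)$ consist of the labels of $b$. Define

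$$
\begin{aligned}
\mathrm{Row}_1(a,r,c)&=P_\sigma\oplus(E_\sigma(a),0), &&\text{where }\sigma=(\mathrm{Com}(a;r),c),\\
\mathrm{Row}_2(b,r,c)&=P_\sigma\oplus(0,E'_\sigma(b)), &&\text{where }\sigma=(c,\mathrm{Com}(b;r)).
\end{aligned}
$$

We store $\xi$ and the rows in the Hadamard code, with inner products over $\mathbb F_2$:
$$H_0(\theta)=\langle\xi,\theta\rangle,\qquad H_i(q,\theta)=\langle\mathrm{Row}_i(q),\theta\rangle\quad(i=1,2).$$

**Lemma 4.1.** There is an efficient oracle algorithm $\mathrm{Read}$, depending only on the size parameters, with the following property. Fix any $\Gamma$, $\xi$ and seed for $F_1$. Let $\hat H_0,\hat H_1,\hat H_2$ be polynomial-size circuits, each differing from the corresponding table on at most a $1/64$ fraction of its entries. Then for every $z$,
$$\Pr[\mathrm{Read}^{\hat H}(z)=\Gamma(z)]\ge1-2^{-\lambda}.$$

*Proof.* Consider a Hadamard codeword with at most a $1/8$ fraction of errors. The XOR of its entries at a random $\theta$ and at $\theta$ with one bit flipped gives that bit of the message with probability at least $3/4$. By repetition, the whole message can be decoded with negligible failure probability.

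First decode $\xi$. Choose $a,r_1,r_2$ uniformly and set $b=a\oplus z$. Decode the rows indexed by
$$q_1=(a,r_1,\mathrm{Com}(b;r_2)),\qquad q_2=(b,r_2,\mathrm{Com}(a;r_1)).$$
They have the same $\sigma$, so their XOR is $(E_\sigma(a),E'_\sigma(b))$, which evaluates to $\Gamma(z)$.

By Markov's inequality, at most $1/8$ of the rows of $\hat H_i$ have more than a $1/8$ fraction of errors. So decoding a uniformly indexed row fails with probability at most $1/8+\mathrm{negl}(\lambda)$. This failure can be tested by a polynomial-size circuit that contains $\hat H_i$ and $\mathrm{Row}_i$. Each of $q_1,q_2$ is pseudorandom on its own, so the same bound holds for each of them.

One attempt thus fails with probability at most $1/4+\mathrm{negl}(\lambda)$. Output the most frequent result of $O(\lambda)$ independent attempts. ∎

**Lemma 4.2.** There is an efficient stateful simulator with the following property. For every $\Gamma$ and every binding $\xi$, the oracle $(H_0,H_1,H_2)$ with a random seed for $F_1$ is indistinguishable from the simulator given $\xi$ and oracle access to $\Gamma$. The distinguisher may know $\Gamma$.

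*Proof.* It suffices to simulate entire rows. Replace $F_1$ by a random function. By binding, each $\sigma$ admits at most one value of $a$ and one value of $b$. So it has at most one row value of each type.

The first row requested for $\sigma$ is masked by $P_\sigma$, so it is uniform and independent of the garbling coins. We may therefore postpone the garbling until a row of the other type is requested. By then $a$ and $b$ are both known, and the second row is the first one XORed with a fresh garbling and its labels for $(a,b)$.

Replace these garblings, one $\sigma$ at a time, by simulations computed from $\Gamma(a\oplus b)$. The final hybrid is the simulator. ∎

### 4.3 The Construction

Fix $B$ and a lock $V$ on $m$ bits. Put
$$K=32m^2\lambda,\qquad N=8K,\qquad L=d+\log_2m+2\lambda.$$
Split $[N]$ into $K$ blocks of eight positions. Choose a strong pseudorandom permutation $\Pi$ of $\{0,1\}^L$, a pseudorandom function $g:\{0,1\}^L\to\{0,1\}$, and a pseudorandom function $F_2$.

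An address $u\in\{0,1\}^L$ is *linked to* $(x,j)\in\{0,1\}^d\times[m]$, or simply to $x$, if $\Pi^{-1}(u)=(x,j,v,0^\lambda)$ for some $v\in\{0,1\}^\lambda$. Exactly a $2^{-\lambda}$ fraction of all addresses are linked.

**The gatekeeper $\Gamma$.** Its input consists of $x\in\{0,1\}^d$, strings $s=(s_1,\dots,s_N)$ of $L$ bits each, commitment coins $\rho$, and a report $t\in\{0,1\}^N$. Below, $|\cdot|$ denotes Hamming weight.

1. Compute the *session* $c=\mathrm{Com}((x,s);\rho)$. Parse $F_2(c)$ as masks $\mu_1,\dots,\mu_N\in\{0,1\}^L$ and, for each block $k$, a position $i_k$ in that block, an index $j_k\in[m]$, and a nonce $v_k\in\{0,1\}^\lambda$.

2. Call the positions $i_k$ *near* and the others *far*. Define the addresses
$$u_{i_k}=\Pi(x,j_k,v_k,0^\lambda),\qquad u_i=\mu_i\oplus s_i\ \text{ for far }i.$$

3. Let $\varphi_i=t_i\oplus g(u_i)$. For each $j\in[m]$, let $e_j$ be the majority of the bits $\varphi_{i_k}$ with $j_k=j$, with ties resolved to $0$. Let $\mathrm{pat}(e)\in\{0,1\}^N$ have the bit $e_{j_k}$ at position $i_k$ and $0$ at every far position.

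4. Output $(u_1,\dots,u_N)$ and an *answer*. The answer is $B(x)\oplus V(e)$ if
$$|\varphi\oplus V(e)\cdot\mathrm{pat}(e)|\le N/4,$$
and $\bot$ otherwise.

**The model $M$.** The *annex* $A$ consists of $g$ and the tables $H_0,H_1,H_2$ built for this $\Gamma$. Its domain $Y$ is the disjoint union of their four domains. Let $\mathcal U_Y$ choose one of the four tables uniformly, and then a uniform entry of it. Let $\kappa$ consist of $\xi$ and all the seeds.

The model $M$ equals $B$ on $\{0,1\}^d$ and $A$ on $Y$. The distribution $\mathcal D$ is uniform on $\{0,1\}^d$ with probability $1-\varepsilon/2$, and is $\mathcal U_Y$ otherwise.

The next lemma shows that any input on which correction fails yields a key.

**Lemma 4.3 (Repair).** There are efficient algorithms $C$ and $\mathrm{Ext}$, where $C$ depends only on the size parameters, with the following property. Fix any $B,V,\kappa$ and any polynomial-size circuit $\hat A$ that differs from $A$ with probability at most $1/256$ under $\mathcal U_Y$. With probability at least $1-2^{-\lambda}$ over the coins $\omega$ of $C$, every $x\in\{0,1\}^d$ satisfies
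$$C^{\hat A}(x;\omega)=B(x)\qquad\text{or}\qquad\mathrm{Ext}(B,V,\kappa,\hat A,x,\omega)\text{ is a key.}$$

*Proof.* Write $\hat A=(\hat H_0,\hat H_1,\hat H_2,\hat g)$. Each of these tables has at most a $1/64$ fraction of errors.

A *run* on $x$ chooses $s$ and $\rho$ uniformly. It calls $\mathrm{Read}$ on $(x,s,\rho,0^N)$ to obtain the addresses, and sets $t_i=\hat g(u_i)$. It then calls $\mathrm{Read}$ on $(x,s,\rho,t)$ to obtain an answer. The run is *clean* if both calls are correct and $\hat g(u_i)\ne g(u_i)$ for at most $N/8$ far positions.

The pair $(c,s)$ is indistinguishable from a uniform pair. For a uniform pair, each string $\mu_i\oplus s_i$ is uniform, whatever the seed of $F_2$. Hence, for every $i$,
$$\Pr[\hat g(\mu_i\oplus s_i)\ne g(\mu_i\oplus s_i)]\le1/64+\mathrm{negl}(\lambda).$$
By Markov's inequality, more than $N/8$ of these events occur with probability at most $1/8+\mathrm{negl}(\lambda)$. With Lemma 4.1, a run is therefore clean with probability at least $3/4$.

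There are $N/8$ near positions, so $|\varphi|\le N/4$ in a clean run. Such a run answers $B(x)$ unless the string $e$ of its second call satisfies $V(e)=1$.

Let $C$ take the majority answer of $O(d+\lambda)$ independent runs, counting $\bot$ as $0$. By Hoeffding's inequality and a union bound, with probability $1-2^{-\lambda}$ most runs are clean for every $x$ simultaneously. If $C$ then errs on $x$, some clean run has $V(e)=1$. The algorithm $\mathrm{Ext}$ replays the runs, computes each $e$, and outputs one that $V$ accepts. ∎

Now let $\tau$ be a key and let $B'$ be any polynomial-size circuit on $\{0,1\}^d$. Define
$$
Z(u)=\begin{cases}\tau_j\cdot(B(x)\oplus B'(x))&\text{if }u\text{ is linked to }(x,j),\\0&\text{if }u\text{ is not linked.}\end{cases}
$$
The *rewritten annex* $A[B']$ is $A$ with the table $g$ replaced by $g'=g\oplus Z$. The tables $H_i$, and the gatekeeper inside them, are unchanged.

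**Lemma 4.4 (Rewriting).** There is an efficient stateful simulator $S$, depending only on the size parameters, such that for all $B,V,\tau,B'$ as above, the oracle $A[B']$ with random $\kappa$ is indistinguishable from $S^{B'}$. The distinguisher may know $B,V,\tau$ and $B'$.

*Proof.* The simulator samples $\xi$, and we condition on $\xi$ being binding. By Lemma 4.2 it suffices to simulate the pair of oracles $(\Gamma,g')$. A session determines $(x,s)$, and hence its addresses. For a query to $\Gamma$, put
$$\Delta_i=t_i\oplus g'(u_i),\qquad\beta=B(x)\oplus B'(x).$$
Thus $\Delta$ records which cells were misreported.

In the *ideal experiment*, $g'$ is a random function and each new session receives $N$ independent uniform addresses. The answer is $B'(x)$ if $|\Delta|\le N/4$, and $\bot$ otherwise. This experiment can be run with oracle access to $B'$ alone. We reach it in four steps.

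*Step 1.* Replace $\Pi$, $F_2$ and $g$ by a random permutation and random functions. Now $g'$ is a random function independent of $\Pi$ and $F_2$. We may sample it first and define $g=g'\oplus Z$. Then $\varphi_i=\Delta_i\oplus Z(u_i)$.

*Step 2.* When a session first appears its masks are fresh, so each far address is uniform and independent of $\Pi$. It is linked with probability $2^{-\lambda}$. At negligible statistical cost we may therefore set $Z(u_i)=0$ at all far positions. This gives
$$\varphi=\Delta\oplus\beta\cdot\mathrm{pat}(\tau).\tag{1}$$

*Step 3.* The permutation $\Pi$ is now used only to generate near addresses. Their nonces are all distinct except with negligible probability. So, again at negligible cost, we may replace the near addresses by independent uniform strings. The addresses are then independent of the hidden pairs $(i_k,j_k)$.

*Step 4.* It remains to compare the answers with the ideal ones.

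Suppose $|\Delta|>3N/8$. By (1), the vector tested by $\Gamma$ agrees with $\Delta$ at every far position. Its weight therefore exceeds $3N/8-N/8=N/4$, and both experiments answer $\bot$.

Suppose $|\Delta|\le3N/8$. Call the query *good* if, for every $j\in[m]$,
$$X_j:=\sum_{k:\,j_k=j}(-1)^{\Delta_{i_k}}>0.$$
For a good query, (1) gives $e=\beta\tau$. Since $V(0^m)=0$ and $V(\tau)=1$, we get $V(e)=\beta$. The tested vector is then exactly $\Delta$, and $B(x)\oplus V(e)=B'(x)$. So the two experiments give the same answer.

Run on the same randomness, the experiments thus agree until the first query with $|\Delta|\le3N/8$ that is not good. We bound the probability of such a query in the ideal experiment, where $\Delta$ is independent of the pairs $(i_k,j_k)$. For fixed $\Delta$, the variable $X_j$ is a sum of $K$ independent terms in $[-1,1]$, one for each block, and
$$\mathbb E X_j=\frac{N-2|\Delta|}{8m}\ge\frac K{4m}.$$
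Hoeffding's inequality gives
$$\Pr[X_j\le0]\le\exp\!\big(-K/(32m^2)\big)=\exp(-\lambda).$$
A union bound over $j$ and over the queries completes the proof. ∎

### 4.4 Ownership with a Key

We prove Theorem 3.3(a).

**The setup algorithm $\mathcal G$.** Output uniform strings $p_1,\dots,p_n\in\{0,1\}^d$.

**The marking algorithm $\mathcal W$.**

1. Choose a seed $\eta$ for a pseudorandom function $F_\eta$ with $d$-bit outputs. Define the *marks* $x_i=p_i\oplus F_\eta(i)$ for $i\in[n]$.
2. For $b\in\{0,1\}$, let $B_b$ equal $b$ on the marks and $B$ elsewhere.
3. Let $M'$ equal $B_0$ on $\{0,1\}^d$ and $A[B_1]$ on $Y$.
4. Output $M'$ and the witness $w=(B,\eta)$.

At each mark, the model now says $0$ and its annex says $1$. Exactly one of the two has been changed.

**The judge $\mathcal T$.** Compute the marks from $p$ and $w$. Let $a_{\rm mark}$ be the fraction of indices $i$ with $M''(x_i)\ne B(x_i)$. Let $a_{\rm fresh}$ be the corresponding fraction for $n$ fresh uniform points of $\{0,1\}^d$. Accept if $a_{\rm mark}-a_{\rm fresh}\ge\varepsilon/4$.

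**Lemma 4.5.** The scheme is $2^{-\lambda/2}$-quality preserving, evasive and isolated.

*Proof.* Every changed point is a mark or a cell linked to a mark. So the changed points have measure at most $n2^{-d}+2^{-\lambda}\le2^{-\lambda/2}$.

*Evasiveness.* Given the code of $M$, a changed point reveals a mark. Until the adversary queries a changed point, $M'$ behaves like $M$. By guessing the first such query, a successful adversary would predict some $F_\eta(i)$ with no information about $\eta$. This contradicts pseudorandomness.

*Isolation.* Let $z$ be the changed point given to the adversary. Until it finds another, $M'$ behaves like $M$ flipped at $z$. At a polynomial loss, we may therefore assume that it has only $p$, $z$ and oracle access to $M$. At a further polynomial loss, we may fix the indices $i$ and $j$ below.

Suppose $z=x_i$. Then $B(x_i)=1=B_1(x_i)$, so no cell linked to $x_i$ is changed. A second changed point, together with the code of $M$, would reveal a different mark. This is infeasible given only $F_\eta(i)$.

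Suppose instead that $z=\Pi(x_i,j,v,0^\lambda)$, where $v$ is uniform. Then $B(x_i)=0$, so $x_i$ itself is unchanged. To succeed, the adversary must output a mark, or an address other than $z$ that is linked to a mark.

Use Lemma 4.2 to replace the tables $H_i$ by oracle access to $\Gamma$. Then replace $\Pi$, $F_2$ and $F_\eta$ by truly random objects. Except with negligible probability, no session uses the nonce $v$. So, up to negligible statistical distance, $z$ is a fresh uniform string and the marks are uniform and independent of the adversary's view.

The adversary therefore outputs a mark with negligible probability. An address other than $z$ is either a near address of some session, and so is linked to a point the adversary chose itself, or it has a nearly uniform preimage under $\Pi$. In both cases it is linked to a mark with negligible probability. ∎

**Lemma 4.6.** The scheme is statistically sound.

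*Proof.* Fix a function $M^*$ and a witness $(B,\eta)$. Over the choice of $p$, the marks are independent and uniform, as are the judge's fresh points. So $a_{\rm mark}-a_{\rm fresh}$ is an average of $n$ independent variables in $[-1,1]$ with mean zero. It reaches $\varepsilon/4$ with probability at most
$$\exp(-n\varepsilon^2/32)\le\exp(-3(\ell+\lambda)).$$
There are at most $2^{\ell+\lambda}$ witnesses. By a union bound, the probability that any of them is accepted is at most $2^{-\lambda}$. ∎

**Lemma 4.7.** The scheme is $(\alpha-\varepsilon)$-unremovable, even if the thief knows $\tau$.

*Proof.* We first show that $a_{\rm mark}\ge\alpha$ except with negligible probability. Consider the following algorithm for the game of Definition 2.6. Given $x_1,\dots,x_n$, it chooses $\eta$ and sets $p_i=x_i\oplus F_\eta(i)$. It can evaluate $B_0$ and $B_1$ without querying $B$ on the marks. It runs the thief, using $B_0$ and $S^{B_1}$ in place of $M'$. Continuing the same simulation, it evaluates $M''(x_1),\dots,M''(x_n)$ and outputs these values.

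By unpredictability, its output has at least $\alpha n$ errors except with negligible probability. This event can be tested given $B$ and the marks. By Lemma 4.4, applied for each fixed $B,V,\tau,p,\eta$, it also holds in the real experiment except with negligible probability.

Now suppose $\operatorname{dist}(M'',M')\le\alpha-\varepsilon$. The fraction of $\{0,1\}^d$ on which $M''$ differs from $B$ is then at most
$$\frac{\alpha-\varepsilon}{1-\varepsilon/2}+n2^{-d}\le\alpha-\frac\varepsilon2+n2^{-d}.$$
By Hoeffding's inequality, $a_{\rm fresh}\le\alpha-\varepsilon/4$ except with negligible probability. So the judge accepts. ∎

### 4.5 No Ownership without a Key

*Proof of Theorem 3.3(b).* The thief chooses coins $\omega$ for the algorithm $C$ of Lemma 4.3. Writing $\hat A$ for the restriction of $M'$ to $Y$, he outputs
$$M''(x)=\begin{cases}C^{\hat A}(x;\omega)&x\in\{0,1\}^d,\\0&x\in Y.\end{cases}$$
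Let $\bar M$ equal $B$ on $\{0,1\}^d$ and $0$ on $Y$.

Fix any sound and $(\varepsilon/512)$-quality preserving scheme. Its marked model is a polynomial-size circuit. Since $Y$ has measure $\varepsilon/2$, the circuit $\hat A$ is within $1/256$ of $A$ under $\mathcal U_Y$, except with negligible probability. So by Lemma 4.3, with overwhelming probability, $\mathrm{Ext}$ finds a key from every point on which $M''$ and $\bar M$ differ.

Consider an algorithm that is given $V$. It samples $B$ and $\kappa$, and runs the setup, the owner, the thief and the judge. It then applies $\mathrm{Ext}$ to each of the judge's queries in $\{0,1\}^d$, and to one further uniform point. This algorithm is efficient, so it finds a key with negligible probability. It follows that, except with negligible probability:

- $M''$ and $\bar M$ agree on every query of the judge;
- $\operatorname{dist}(M'',\bar M)\le\varepsilon/4$, since otherwise the uniform point would yield a key with probability at least $\varepsilon/4$.

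The judge's verdict on $M''$ is thus its verdict on $\bar M$. The pair $(M,\bar M)$ is independent of $p$, so by Fact 2.2 the judge rejects with overwhelming probability. Finally,
$$\operatorname{dist}(M'',M')\le\operatorname{dist}(M'',\bar M)+\operatorname{dist}(\bar M,M)+\operatorname{dist}(M,M')\le\frac\varepsilon4+\frac\varepsilon2+\frac\varepsilon{512}<\varepsilon.$$
∎

### 4.6 The Uniform Distribution

It remains to prove the last sentence of Theorem 3.2. The weights of the five parts are dyadic. So for a suitable polynomial $d'$ there is a map $\pi$ from $\{0,1\}^{d'}$ onto our domain that sends the uniform distribution to $\mathcal D$. It reads the part from a prefix, reads the point from the following bits, and ignores the rest. To *lift* a point is to choose a uniform preimage under $\pi$. Replace each model $M$ by $M\circ\pi$.

For (a), the owner releases $M'\circ\pi$, and the judge lifts each query independently. For a fixed witness, the lifted marks and the lifted fresh points are independent and uniform in $\pi^{-1}(\{0,1\}^d)$. The proofs of quality preservation, evasiveness, soundness and unremovability are unchanged.

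For (b), the thief evaluates $C$ at $\pi(x)$ and lifts each of its queries independently, counting the lifts among the coins $\omega$. Then $C$ sees a randomized circuit $\hat A$ with error probability at most $1/256$ under $\mathcal U_Y$. The proofs of Lemmas 4.1 and 4.3 apply with fractions of errors read as probabilities of error, and Section 4.5 follows as before. ∎

## 5 Discussion and Open Problems

Whether a model can be protected depends on which changes its owner can compute, and two implementations of one function need not allow the same changes. Theorem 3.3 shows that this dependence can be as hard as any NP search problem. For example, let the lock accept the nontrivial factors of a random RSA modulus. An owner who can factor can protect the resulting model. If factoring is hard, no efficient owner who holds only the model can.

The theorem also separates possession from the ability to mark. A developer can hand over the complete code of $M^-$ and keep $\tau$. The recipient can run and modify the model, but only the developer can protect it by a small change.

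**Polynomially many changes.** Our owner changes a set of negligible measure, but that set is exponentially large. The scheme of [CGZ26] changes only polynomially many points. Is ownability a property of the concept under that restriction? Our construction does not settle this. If there were only polynomially many near cells for each input, the thief could recognize them by their recurrence.

**White-Box Setting.** Our impossibility result carries over to thieves who see the code of $M'$. Our positive result does not, since that code contains $B$. We do not know whether obfuscation yields the same separation against white-box thieves.

**Natural Models.** Our classes are built for the purpose. It would be interesting to know whether a standard operation that preserves a network's predictions can also destroy the ability to mark it.
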